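# Lifting Markov Chains to Quantum Channels: Mixing Beyond the Conductance Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lifted Markov chain that converges to its target from every initial state needs time at least of the order of the inverse conductance. We show that its quantum counterpart, a time-homogeneous channel that respects the graph, can be quadratically faster, and we determine the optimal speed. For every lazy irreducible chain on an undirected graph, the best mixing time of a quantum lift with the same ergodic flows is $\Theta(D+\delta^{-1/2})$, with universal constants. Here $D$ is the diameter and $\delta$ is the spectral gap of the symmetrized chain. When the flows are not prescribed, the same formula holds with the largest gap available on the graph. This is sharp up to constants for coined walks, and up to a factor $\log(1/\pi_{\min})$ for arbitrary local channels. On every fixed finite energy landscape, quantum lifting therefore halves the low-temperature exponent of the mixing time, which classical lifting cannot reduce. For coined walks, measuring the position at a rate well above the conductance restores the classical bound. Our construction uses a spanning tree and the target weights of its subtrees, so the speedup concerns the number of local steps and not query complexity.

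## I. Introduction

Markov chain Monte Carlo samples a distribution by repeating a local random update until the starting point is forgotten. Two ways of shortening this *mixing time* have been studied side by side. *Lifted Markov chains* [2], [3] give the walker an internal memory, and *quantum walks* [4] also allow it to move in superposition. Both turn diffusive motion on a cycle into ballistic motion. The natural question is whether superposition achieves anything that memory does not.

To make this comparison fair, Apers, Ticozzi and Sarlette [1] classified the constraints under which a lift may be designed. Two of them are decisive: whether the memory can be *initialized*, and whether the target must be *invariant* during the transient. A classical lift obeys the conductance bound $\Omega(1/\Phi)$ if invariance is required. It also obeys this bound if initialization is impossible. The same authors later extended the first statement to quantum walks [5], and concluded that in their setting quantum effects do not improve the best achievable mixing time.

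This paper shows that the second statement does not extend. The scenario without initialization is the one in which lifts were originally defined [3]. In it, the optimal quantum mixing time is governed by the square root of the spectral gap.

The reason is that a pure quantum equilibrium can be tested on a single copy without being disturbed. A quantum lift can run such a test continually, and rebuild the equilibrium only when the test fails. Rebuilding sends much probability through the bottlenecks of the graph. Since it never happens in equilibrium, it contributes nothing to the ergodic flows.

Sections II and III fix the model and relate it to earlier work. Section IV treats the three scenarios in which quantum lifts gain at most a constant factor. Section V contains the main results, which concern the fourth:

- For every lazy irreducible chain, reversible or not, the fastest quantum lift with the same ergodic flows mixes in time $\Theta(D+\delta^{-1/2})$ (Theorem 1).
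- With free flows, the optimum is $\Theta(D+\delta_*^{-1/2})$ for coined walks, where $\delta_*$ is the best gap on the graph. General local channels gain at most a further factor $O(\log(1/\pi_{\min}))$ (Theorem 2).
- On the barbell graph the optimum is $\Theta(\sqrt n)$, against $\Omega(n)$ classically. On a fixed graph, an energy barrier of depth $\kappa$ at inverse temperature $\beta$ costs $\Theta(e^{\beta\kappa/2})$, against $\Omega(e^{\beta\kappa})$.
- A coined walk whose position is measured at rate at least $16\Phi$ obeys the conductance bound (Theorem 3).

Section VI summarizes the resulting picture. The two building blocks of the construction are analyzed in the Appendix.

## II. Local Dynamics on Graphs and their Quantum Lifts

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $N\ge2$ nodes and diameter $D$. We regard $\mathcal E$ as a symmetric set of ordered pairs containing every loop $(v,v)$, so that staying in place is allowed. The number of neighbors of $v$ other than $v$ is $d_v$.

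The target $\pi$ is a distribution on $\mathcal V$ with $\pi_{\min}=\min_v\pi_v>0$, and $\|g\|_\pi^2=\sum_v\pi_v|g(v)|^2$. The letters $c,C$ denote positive universal constants that may change from line to line.

A *chain on $\mathcal G$* has transition probabilities $P(v,u)$, from $v$ to $u$, that are supported on $\mathcal E$ and have $\pi$ as a stationary distribution. It is *lazy* if $P(v,v)\ge1/2$ for all $v$.

To lift, we attach to each node a nonzero finite-dimensional Hilbert space $\mathcal H_v$, whose basis vectors we call *levels*. Let $\mathcal H=\bigoplus_v\mathcal H_v$, let $\Pi_v$ be the projector onto $\mathcal H_v$, and let $\Pi_X=\sum_{v\in X}\Pi_v$. A function $g$ on $\mathcal V$ acts on $\mathcal H$ as $\sum_vg(v)\Pi_v$. The *marginal* of a state $\rho$ is the distribution $v\mapsto\operatorname{tr}(\Pi_v\rho)$.

**Definition 1.** A quantum channel $\Gamma(\rho)=\sum_jK_j\rho K_j^\dagger$ on $\mathcal H$ is *local* if $\Pi_uK_j\Pi_v=0$ for all $j$ whenever $(v,u)\notin\mathcal E$. A *quantum lift* for $(\mathcal G,\pi)$ is a local channel such that the marginal of $\Gamma^t(\rho)$ converges to $\pi$ for every state $\rho$.

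This is the notion of locality used in [4], [5]. A classical lift is the special case in which the level is measured at every step. An intermediate class will also be useful. We write $\Gamma^*$ for the adjoint of $\Gamma$.

**Definition 2.** A local channel is *coined* if $\Gamma^*(\Pi_u)$ commutes with $\Pi_v$ for all $u,v$.

For a coined channel, the distribution of the next position does not depend on coherences between different nodes. Classical lifts are coined. So is any step in which a permutation moves levels along edges, preceded and followed by channels whose Kraus operators commute with all the $\Pi_v$. This covers the usual coin-and-shift walks, with or without noise on the coin or measurements of the position.

## III. Mixing Time and Design Scenarios

### A. Initialization and invariance

We use the labels of [1]. In scenario $(\mathsf s)$ the dynamics must mix from every state on $\mathcal H$, as in Definition 1. In scenario $(\mathsf S)$ the designer selects a starting level at each node, and mixing is required only from mixtures of these levels.

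Scenario $(\mathsf i)$ requires that an allowed initial state with marginal $\pi$ keep that marginal at all times. Scenario $(\mathsf I)$ has no such requirement. Outside Section IV we work in $(\mathsf{sI})$.

### B. Marginal and full mixing times

The *marginal mixing time* $\tau_M(\epsilon)$ is the first time from which on the marginal is within total variation distance $\epsilon$ of $\pi$, for all allowed initial states. If the whole state converges to a unique stationary state, $\tau(\epsilon)$ is defined in the same way with the trace distance. Then $\tau_M(\epsilon)\le\tau(\epsilon)$.

We omit the argument when $\epsilon=1/4$. Lower bounds will be proved for $\tau_M$ and upper bounds for $\tau$, so that each applies to both.

### C. Ergodic flows

The ergodic flows of a chain are $Q(v,u)=\pi_vP(v,u)$. Every channel on $\mathcal H$ has a stationary state $\bar\rho$, and we define the corresponding flows by
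$$Q_\Gamma(v,u)=\operatorname{Re}\operatorname{tr}\big(\Pi_u\,\Gamma(\Pi_v\bar\rho)\big).$$
These are the Margenau–Hill weights [14] of two consecutive positions. For a local channel they vanish outside $\mathcal E$. Their row sums and column sums both equal the marginal of $\bar\rho$, which is $\pi$ for a quantum lift.

In general the flows may be negative. For a coined channel they equal $\operatorname{tr}(\Pi_u\Gamma(\Pi_v\bar\rho\Pi_v))$, the probability of observing $v$ and then $u$. For a classical lift they are the usual ergodic flows.

We call a quantum lift $\Gamma$ a *quantum lift of $P$* if $Q_\Gamma=Q$ in every stationary state. This is constraint $(\mathsf e)$ of [1], and its absence is denoted by $(\mathsf E)$.

### D. Conductance and spectral gap

For a chain $P$, set
$$\Phi(P)=\min_{0<\pi(X)\le1/2}\frac{Q(X,X^c)}{\pi(X)},\qquad \delta(P)=\min_{f\text{ nonconstant}}\frac{\sum_{v,u}Q(v,u)(f(u)-f(v))^2}{2\operatorname{Var}_\pi f}.$$
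Thus $\delta(P)$ is the spectral gap of the average of $P$ and its time reversal. Cheeger's inequality [15] reads
$$\Phi(P)^2/2\le\delta(P)\le2\Phi(P).\tag{1}$$

Let $\Phi$ be the maximum of $\Phi(P)$ over chains on $\mathcal G$. Let $\delta_*$ be the maximum of $\delta(P)$ over lazy chains on $\mathcal G$. The latter is the value of a semidefinite program [16].

### E. Discussion of previous work

Chen, Lovász and Pak [3] showed that the best classical lift of $P$ mixes in time $1/\Phi(P)$, up to a factor of order $\log(1/\pi_{\min})$. We use the lower bound in the form of [1, Theorem 3]: every classical lift in $(\mathsf s)$ satisfies
$$\tau_M\ge\frac1{4\Phi},\qquad\text{and}\qquad\tau_M\ge\frac1{4\Phi(P)}\ \text{ if it has the flows of }P.\tag{2}$$

Conductance bounds for quantum walks go back to Aharonov, Ambainis, Kempe and Vazirani [4]. The classical simulation in [5] concerns scenario $(\mathsf{Si})$, and the lifts with which Dervovic [6] outperforms quantum walks belong to $(\mathsf{SI})$. Neither result conflicts with ours.

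Richter [7] studied whether decoherent quantum walks mix in time $O(\delta^{-1/2}\log(1/\pi_{\min}))$, and proved bounds of this kind on periodic lattices. Since $D=O(\delta^{-1/2}\log(1/\pi_{\min}))$ by the standard Chebyshev argument [18], Theorem 1 attains this time for every lazy irreducible chain. It does so with a globally designed walk, and so does not answer the corresponding algorithmic question.

Li and Lu [8] introduced a different, continuous-time notion of lift for quantum Markov semigroups. They proved that it improves the $L^2$ rate by at most a square root, and attained this under structural assumptions, for instance for the walk on a cycle. Theorem 1 needs no structure beyond laziness and irreducibility, and bounds the worst-case trace distance.

Rakovszky, Placke, Breuckmann and Khemani [9] proved a bottleneck theorem for quantum channels. Stated in terms of probabilities, it involves the square root of the weight of the bottleneck. They note that this may be very loose, and also that it recalls Grover's speedup. Example 1 shows that the square root is attained.

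Several of our ingredients have well-known ancestors. Detecting and correcting deviations from a pure state is the principle of dissipative state engineering [12]. Our test is a damped form of Szegedy's walk [10], which Magniez, Nayak, Roland and Santha [11] used to recognize the stationary state in time $\delta^{-1/2}$. Our preparation splits amplitudes down a tree, as in [13]. Lemma 1 is a hybrid argument in the sense of [19].

## IV. Scenarios without a Quantum Advantage

Under $(\mathsf{si})$, the argument of [1, Theorem 1] applies to channels as well.

**Proposition 1.** *Suppose that a local channel maps every state with marginal $\pi$ to a state with marginal $\pi$. Then, from any initial state, the marginal evolves according to one fixed chain on $\mathcal G$.*

*Proof.* Let $\rho_0$ be a full-rank state with marginal $\pi$. If $Y$ is Hermitian with zero marginal, then $\rho_0+\epsilon Y$ is a state with marginal $\pi$ for small $\epsilon$. Hence $\Gamma(Y)$ has zero marginal. The marginal of $\Gamma(\rho)$ is therefore a linear function of the marginal of $\rho$. This function is stochastic and local, and it fixes $\pi$. ∎

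Under $(\mathsf{Si})$, every quantum walk satisfies $\tau_M\ge1/(4\Phi)$ and is matched within a factor of two by a classical lift [5, Theorems 1 and 2].

Under $(\mathsf{SI})$, classical lifts mix in $D+1$ steps [1, Theorem 2]. In every scenario, local channels satisfy
$$\tau_M\ge D/2.\tag{3}$$
Indeed, walks started at two nodes at distance $D$ have disjointly supported marginals before time $D/2$, and these cannot both be within $1/4$ of $\pi$.

Only $(\mathsf{sI})$ remains. A classical stationary state is a mixture of states located at single nodes, and this is what ties $(\mathsf{sI})$ to $(\mathsf{Si})$. A coherent stationary state has no such decomposition.

## V. Results on Spectral Bounds

### A. A lower bound for quantum lifts

Fix a quantum lift $\Gamma$ with stationary state $\bar\rho$, and let $W=\sum_jK_j\otimes|j\rangle$ be its Stinespring isometry. Let $\psi$ be a purification of $\bar\rho$ and put $\varphi=W\psi$. Operators act as the identity on auxiliary factors. For a complex function $g$ on $\mathcal V$, define
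$$E(g)=\|g\varphi-Wg\psi\|^2.$$
This does not depend on the purification, and $\sqrt E$ is a seminorm that vanishes on constants.

Both $\psi$ and $\varphi$ have marginal $\pi$, and $Q_\Gamma(v,u)=\operatorname{Re}\langle\Pi_u\varphi,W\Pi_v\psi\rangle$. Expanding the square therefore gives, for real $g$,
$$E(g)=\sum_{v,u}Q_\Gamma(v,u)\,(g(u)-g(v))^2.\tag{4}$$

**Lemma 1.** *If $g$ vanishes outside a set $X$ with $\pi(X)\le1/2$, then $4\tau_M^2\,E(g)\ge\|g\|_\pi^2$.*

*Proof.* We may assume $\|g\|_\pi=1$, so that $g\psi$ is a unit vector. Let $W^t$ denote $t$ applications of $W$, each with a fresh environment. Every $W^t\psi$ purifies $\bar\rho$. Moving $g$ past one application of $W$ at a time thus gives
$$\|W^tg\psi-gW^t\psi\|\le t\sqrt{E(g)}.$$
The vector $gW^t\psi$ is supported on $X$. Started from the reduced state of $g\psi$, the walker is therefore outside $X$ at time $t$ with probability at most $t^2E(g)$. At $t=\tau_M$ this probability is at least $\pi(X^c)-1/4\ge1/4$. ∎

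### B. Optimal mixing with prescribed ergodic flows

**Theorem 1.** *Let $P$ be a lazy irreducible chain on $\mathcal G$, and let $\delta=\delta(P)$.*

*(a) Every quantum lift of $P$ satisfies $\tau_M\ge\max\{D/2,\,(8\delta)^{-1/2}\}$.*

*(b) There is a coined quantum lift of $P$, with $2d_v+5$ levels at node $v$ and a pure stationary state, such that for all $0<\epsilon\le1/4$,*
$$\tau(\epsilon)\le C\,(D+\delta^{-1/2})\log(1/\epsilon).$$

*Proof of (a).* Let $f$ attain the minimum defining $\delta$, shifted to have median zero. Let $g_+$ and $g_-$ be its positive and negative parts. Each is supported on a set of weight at most $1/2$. Since $Q_\Gamma=Q\ge0$, equation (4) gives
$$E(g_+)+E(g_-)\le E(f)=2\delta\operatorname{Var}_\pi f\le2\delta\big(\|g_+\|_\pi^2+\|g_-\|_\pi^2\big).$$
So one of the two parts is a nonzero $g$ with $E(g)\le2\delta\|g\|_\pi^2$. Lemma 1 and (3) give the claim. Laziness was not used.

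*Proof of (b).* The proof uses the two blocks constructed in the Appendix. Put
$$m=2\lceil\delta^{-1/2}\rceil+1,\qquad\ell=D+1,\qquad\eta=1/(2\ell).$$
Fix a shortest-path tree with root $o$. Let $p(v)$ be the parent of $v$, with $p(o)=o$. The space $\mathcal H$ is the direct sum of two sectors.

The *wave sector* has $2(d_v+1)$ levels at $v$. It carries a contraction $M$ and a unit vector $\Omega$ with $M\Omega=M^\dagger\Omega=\Omega$. Moreover $\Omega=\sum_v\sqrt{\pi_v}\,\omega_v$, where $\omega_v$ is a unit vector located at $v$ (Appendix A).

The *repair sector* has three levels $|v,\uparrow\rangle$, $|v,\downarrow\rangle$, $|v,\star\rangle$ at $v$. It carries a contraction $L$ (Appendix B).

*Step 1: the channel.* Define
$$K_0=M\oplus L,\qquad K_1=\sqrt\eta\sum_v|\omega_v\rangle\langle v,\star|,\qquad R=I-K_0^\dagger K_0-K_1^\dagger K_1.$$
By Lemmas 3(a) and 4(a), $R=\bigoplus_vR_v$ with $R_v\succeq0$ acting on $\mathcal H_v$. Let $\Gamma=\mathcal N+\mathcal J$, where
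$$\mathcal N(\rho)=K_0\rho K_0^\dagger+K_1\rho K_1^\dagger,\qquad\mathcal J(\rho)=\sum_v\operatorname{tr}(R_v\rho)\,|p(v),\uparrow\rangle\langle p(v),\uparrow|.$$
We call an application of $\mathcal J$ an *alarm*. The map $\Gamma$ is a channel, and by the same lemmas it is local and coined.

Since $K_0\Omega=\Omega$, the pure state $\Pi_\Omega=|\Omega\rangle\langle\Omega|$ is stationary. Its flows are $Q$, by Lemma 3(a). Also $\Gamma^*(\Pi_\Omega)\succeq K_0^\dagger\Pi_\Omega K_0=\Pi_\Omega$. Hence the fidelity $F(\rho)=\langle\Omega|\rho|\Omega\rangle$ never decreases.

*Step 2: an alarm leads to constant fidelity.* From $|v,\uparrow\rangle$, the walker climbs deterministically to $|o,\uparrow\rangle$ in at most $D$ steps. For the next $3\ell$ steps, keep only the Kraus products $K_0^{3\ell-t-1}K_1K_0^t$ with $2\ell\le t<3\ell$. By Lemma 4(c), each contributes to the fidelity the amount
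$$\eta\,\Big|\sum_v\sqrt{\pi_v}\,\langle v,\star|L^t|o,\uparrow\rangle\Big|^2\ge\frac\eta{256}.$$
There are $\ell$ such products. Hence the fidelity is at least $1/512$ from $4\ell$ steps after an alarm onwards.

*Step 3: without an alarm, little weight stays away from $\Omega$.* The map $\mathcal N^*$ preserves operators that are block diagonal with respect to the two sectors, and $\mathcal N^*(I)\preceq I$. The wave block of $\mathcal N^{*t}(I-\Pi_\Omega)$ is $M^{\dagger t}(I-\Pi_\Omega)M^t$. By Lemma 3(b), it has norm at most $1/4$ for some $t=t_1\le Cm$. Therefore
$$\mathcal N^{*t_1}(I-\Pi_\Omega)\preceq\tfrac14I+\Pi_{\rm rep},$$
where $\Pi_{\rm rep}$ projects onto the repair sector.

The range of $K_1$ lies in the wave sector, so $\mathcal N^{*t}(\Pi_{\rm rep})=L^{\dagger t}L^t$. By Lemma 4(b), this has norm at most $1/4$ for $t=9\ell$. With $t_2=t_1+9\ell$ we obtain
$$\mathcal N^{*t_2}(I-\Pi_\Omega)\preceq\tfrac12I.\tag{5}$$

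*Step 4: conclusion.* Let $t_3=t_2+4\ell$. Split the first $t_2$ steps according to the time of the first alarm, if there is one. By Step 2, the monotonicity of $F$, and (5), every state $\rho$ satisfies
$$F(\Gamma^{t_3}\rho)\ge F(\mathcal N^{t_2}\rho)+\frac{1-\operatorname{tr}\mathcal N^{t_2}\rho}{512}\ge\frac{1-\operatorname{tr}\big((I-\Pi_\Omega)\mathcal N^{t_2}\rho\big)}{512}\ge\frac1{1024}.$$
The positive operator $\Gamma^{*t_3}(I-\Pi_\Omega)$ thus has norm at most $1-2^{-10}$. It also annihilates $\Omega$, so
$$\Gamma^{*t_3}(I-\Pi_\Omega)\preceq(1-2^{-10})(I-\Pi_\Omega).$$
Iterating gives $1-F(\Gamma^{jt_3}\rho)\le(1-2^{-10})^j$. The trace distance to $\Pi_\Omega$ is at most $\sqrt{1-F}$, and $t_3\le C(D+\delta^{-1/2})$. This proves the bound, and also that $\Pi_\Omega$ is the only stationary state. ∎

By (1), (2) and (3), this lift is at least as fast as every classical lift of $P$, up to a constant factor. The gain is largest when $\delta$ is comparable to $\Phi(P)$, which is the case in which classical lifting gains almost nothing.

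The setting of [3] also asks for irreducibility. This has no further cost when $P$ uses the whole graph.

**Corollary 1.** *If $P$ is lazy and $P(v,u)>0$ for every $(v,u)\in\mathcal E$, then $P$ has a coined quantum lift with a unique, full-rank stationary state and $\tau\le C(D+\delta(P)^{-1/2})$.*

*Proof.* Let $\mathcal Q$ be the affine space of real functions on $\mathcal E$ that sum to one and have equal row and column sums at each node. Every $Q'\in\mathcal Q$ close to $Q$ is positive, and so defines a chain together with its stationary distribution. Apply Step 1 to this chain, keeping the tree, $m$ and $\ell$ fixed. That step does not need laziness. It gives a coined channel $\Gamma[Q']$, continuous in $Q'$, that has a stationary state with flows $Q'$.

Let $\Xi$ measure the level and move the walker to a uniformly random level at a uniformly random neighbor, the current node included. Put
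$$\Gamma_{Q',\epsilon}=(1-\epsilon)\Gamma[Q']+\epsilon\,\Xi.$$
Let $t$ be the time $\tau(1/16)$ of $\Gamma[Q]$. By continuity, for $Q'$ in a small closed ball $\mathcal B\subset\mathcal Q$ around $Q$ and for small $\epsilon\ge0$, any two outputs of $\Gamma_{Q',\epsilon}^t$ are within trace distance $1/4$. This power of the channel then contracts trace distances by a factor $1/4$. Hence the stationary state is unique, it is continuous in $(Q',\epsilon)$, and $\tau\le t$.

Let $A(Q',\epsilon)\in\mathcal Q$ be the flows of this stationary state. Then $A$ is continuous and $A(Q',0)=Q'$. For small $\epsilon>0$, the map $Q'\mapsto Q+Q'-A(Q',\epsilon)$ sends $\mathcal B$ into itself. Brouwer's theorem gives a $Q'$ with $A(Q',\epsilon)=Q$. The corresponding stationary state has marginal $\pi$ and satisfies $\bar\rho\succeq\epsilon^D\,\Xi^D(\bar\rho)\succ0$. ∎

### C. Optimal mixing with free ergodic flows

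A general local channel may have negative flows, so (4) need not be the Dirichlet form of any chain. The next lemma bounds $E$ using only the graph and $\pi$.

**Lemma 2.** *Let $r:\mathcal V\to[0,\infty)$. Call a real function $g$ admissible if $|g(u)-g(v)|\le\max\{r(u),r(v)\}$ on every edge. For every quantum lift and every admissible $g$,*
$$\sqrt{E(g)}\le C\int_0^\infty\sqrt{\pi(r\ge s)}\,ds.$$

*Proof.* Denote the integral by $J$. Let $B$ be the supremum of $\sqrt{E(g)}$ over admissible $g$. It is finite, because $\mathcal G$ is connected and $E$ is unchanged by adding constants. We will bound $B^2$ in terms of $B$ and $J$.

Fix an admissible $g$ and consider the isometries $W_\theta=e^{-i\theta g}We^{i\theta g}$. For $\theta\ne0$, the functions $\cos(\theta g)/\theta$ and $\sin(\theta g)/\theta$ are admissible. Hence
$$\|\varphi-W_\theta\psi\|=\sqrt{E(e^{i\theta g})}\le2|\theta|B.\tag{6}$$

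Take a smooth, even, compactly supported function $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$. Let $\chi$ be the multiple of $1-\zeta$ for which $\int_0^\infty\chi(y)y^{-3}dy=1$. Then, for a fixed Schwartz function $k$,
$$\chi(y)=\int_{\mathbb R}k(\theta)(1-e^{i\theta y})\,d\theta,\qquad y^2=\int_0^\infty s\,\chi(y/s)\,ds.$$
Put $G_s=\int k(\theta)(W-W_{\theta/s})\,d\theta$. Its blocks are
$$\Pi_uG_s\Pi_v=\chi\Big(\frac{g(v)-g(u)}s\Big)\,\Pi_uW\Pi_v,$$
so (4) becomes
$$E(g)=\int_0^\infty s\,\operatorname{Re}\langle\varphi,G_s\psi\rangle\,ds.\tag{7}$$

Fix $s$ and let $Z=\{r\ge s\}$. Write $\psi_Z=\Pi_Z\psi$ and $\varphi_Z=\Pi_Z\varphi$. Both have norm $\sqrt{\pi(Z)}$. Locality and admissibility give $\Pi_{Z^c}G_s\Pi_{Z^c}=0$, so
$$\langle\varphi,G_s\psi\rangle=\langle\varphi_Z,G_s\psi\rangle+\langle\varphi,G_s\psi_Z\rangle-\langle\varphi_Z,G_s\psi_Z\rangle.$$

We first bound these three terms with $W-W_\theta$ in place of $G_s$. By (6), the first has modulus at most $2|\theta|B\sqrt{\pi(Z)}$. The third has modulus at most $2\pi(Z)$. For the second, since $W$ and $W_\theta$ are isometries,
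$$\langle\varphi,W\psi_Z\rangle=\langle\psi,\psi_Z\rangle=\langle W_\theta\psi,W_\theta\psi_Z\rangle.$$
Thus $\langle\varphi,(W-W_\theta)\psi_Z\rangle=\langle W_\theta\psi-\varphi,W_\theta\psi_Z\rangle$, which obeys the same bound as the first term.

Replacing $\theta$ by $\theta/s$ and integrating against $|k|$ gives
$$|\langle\varphi,G_s\psi\rangle|\le C\Big(\frac Bs\sqrt{\pi(r\ge s)}+\pi(r\ge s)\Big).$$
By monotonicity, $s\sqrt{\pi(r\ge s)}\le J$. So (7) yields $E(g)\le C(BJ+J^2)$. Taking the supremum over $g$ gives $B^2\le C(BJ+J^2)$, and hence $B\le CJ$. ∎

In particular, let $0<\pi(X)\le1/2$, and let $Z$ contain an endpoint of every edge leaving $X$. Lemmas 1 and 2 with $g=1_X$ and $r=1_Z$ show that every quantum lift satisfies
$$\tau_M\ge c\sqrt{\pi(X)/\pi(Z)}.\tag{8}$$

**Theorem 2.** *For every $(\mathcal G,\pi)$ the following hold.*

*(a) Some coined quantum lift satisfies $\tau\le C(D+\delta_*^{-1/2})$.*

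*(b) Every coined quantum lift satisfies $\tau_M\ge\max\{D/2,\ \delta_*^{-1/2}/4\}$.*

*(c) Every quantum lift satisfies $\tau_M\ge\max\{D/2,\ c\,\delta_*^{-1/2}/\log(1/\pi_{\min})\}$.*

*Proof.* For (a), apply Theorem 1(b) to a chain attaining $\delta_*$.

For (b), the flows of a coined lift are those of a chain $P$ on $\mathcal G$. Since $(I+P)/2$ is lazy, $\delta(P)\le2\delta_*$. The proof of Theorem 1(a) gives $8\delta(P)\tau_M^2\ge1$, and (3) gives the other bound.

For (c), we construct a test function by duality and random projection, following the approach of [16], [17]. The gap $\delta(P)$ is also the minimum of
$$\tfrac12\sum_{v,u}Q(v,u)|x_u-x_v|^2$$
over vectors $x_v\in\mathbb R^N$ with $\sum_v\pi_vx_v=0$ and $\sum_v\pi_v|x_v|^2=1$. This expression is bilinear in $Q$ and in the Gram matrix of the $x_v$. By the minimax theorem, a single such family $(x_v)$ makes it at most $\delta_*$ for all lazy chains.

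Lazy reversible chains correspond to symmetric nonnegative weights on the non-loop edges, with total at most $\pi_v/2$ at each node $v$. Linear programming duality therefore provides $y\ge0$ such that
$$|x_u-x_v|^2\le y_u+y_v\ \text{ on every edge},\qquad\sum_v\pi_vy_v\le2\delta_*.$$

Let $f(v)=\langle\xi,x_v\rangle$, where $\xi$ is a standard Gaussian vector. Let $\lambda$ be the maximum of $(f(u)-f(v))^2/|x_u-x_v|^2$ over edges with $x_u\ne x_v$. Then $\mathbb E\operatorname{Var}_\pi f=1$ and $\mathbb E\lambda\le C\log N$. So we can fix $\xi$ with $\operatorname{Var}_\pi f>0$ and $\lambda\le C\log N\cdot\operatorname{Var}_\pi f$. The function $f$ is admissible for $r=\sqrt{2\lambda y}$, and $\|r\|_\pi^2\le4\lambda\delta_*$.

Shift $f$ to have median zero. Its positive or its negative part is an admissible $g$ with $\|g\|_\pi^2\ge\frac12\operatorname{Var}_\pi f$, supported on a set of weight at most $1/2$.

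We have $r\le\|r\|_\pi/\sqrt{\pi_{\min}}$ and $\int_0^\infty s\,\pi(r\ge s)\,ds=\|r\|_\pi^2/2$. Splitting the integral of Lemma 2 at $s=\|r\|_\pi$ and applying Cauchy–Schwarz to the upper part gives
$$\int_0^\infty\sqrt{\pi(r\ge s)}\,ds\le\|r\|_\pi\Big(1+\tfrac12\sqrt{\log(1/\pi_{\min})}\Big).$$
Therefore $E(g)\le C\delta_*\log N\,\log(1/\pi_{\min})\,\|g\|_\pi^2$. Since $N\le1/\pi_{\min}$, Lemma 1 and (3) complete the proof. ∎

### D. Separations from classical lifts

**Example 1 (Barbell graph).** Join two copies of $K_n$ by one edge, and let $\pi$ be uniform. Then $D\le3$ and $\Phi\le1/n$. By (2), every classical lift needs at least $n/4$ steps.

Consider the lazy chain that moves to each other node of its clique with probability $1/(4n)$, and crosses the central edge with probability $1/4$. Connect every node to a fixed endpoint of that edge by a path of length at most two. Cauchy–Schwarz along these paths gives $\delta\ge1/(8n)$. Theorem 1 then provides a quantum lift with $\tau=O(\sqrt n)$. By (8), with $Z$ an endpoint of the central edge, this order is optimal among all quantum lifts. □

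The same separation occurs at every energy barrier. Let $h:\mathcal V\to\mathbb R$ have a global minimum at $o$. The *critical depth* [20] is
$$\kappa=\max_v\Big(\min_{\gamma:\,v\to o}\ \max_{u\in\gamma}h(u)-h(v)\Big),$$
where $\gamma$ ranges over paths from $v$ to $o$.

**Corollary 2.** *Suppose $\kappa>0$, and let $\pi\propto e^{-\beta h}$ with $\beta\ge0$. Every classical lift in $(\mathsf s)$ has $\tau_M\ge e^{\beta\kappa}/(4N)$. The optimal mixing time of a quantum lift is $\Theta(e^{\beta\kappa/2})$, with constants depending only on $N$.*

*Proof.* Let $v$ attain $\kappa$, and let $Z=\{h\ge h(v)+\kappa\}$. Then $\pi(Z)\le Ne^{-\beta\kappa}\pi_v$. The nodes $v$ and $o$ lie in different components of $\mathcal G-Z$, each of weight at least $\pi_v$. One of these components, $X$, has weight at most $1/2$. All edges leaving $X$ end in $Z$, so
$$\Phi\le\pi(Z)/\pi(X)\le Ne^{-\beta\kappa}.$$
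The two lower bounds follow from (2) and (8).

For the upper bound, take the lazy Metropolis chain with $Q(u,w)=\min\{\pi_u,\pi_w\}/(2N)$ on non-loop edges. Every node $u$ is joined to $o$ by a path of fewer than $N$ edges, each with flow at least $e^{-\beta\kappa}\pi_u/(2N)$. Cauchy–Schwarz along these paths gives $\delta\ge e^{-\beta\kappa}/(2N^3)$, and Theorem 1 applies. ∎

### E. Decoherence restores the conductance bound

A common way to make a quantum walk converge is to measure its position with some probability $q$ at each step. Let $\Delta(\rho)=\sum_v\Pi_v\rho\Pi_v$.

**Theorem 3.** *Suppose that $\Gamma=(1-q)\Lambda+q\,\Delta\circ\Lambda$ is a quantum lift, where $\Lambda$ is a coined channel and $0<q\le1$. Then*
$$8\tau_M+\frac1q\ge\frac1{8\Phi}.$$
*In particular, $\tau_M\ge1/(128\Phi)$ whenever $q\ge16\Phi$.*

*Proof.* Since $\Gamma^*(\Pi_u)=\Lambda^*(\Pi_u)$, the lift is coined and its flows are those of a chain. So there is a set $X$ with $0<\pi(X)\le1/2$ and $Q_\Gamma(X,X^c)\le\Phi\,\pi(X)$.

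Let $O=\Pi_X\Lambda^*(\Pi_{X^c})\Pi_X\succeq0$. Because $\Lambda$ is coined,
$$\operatorname{tr}(O\bar\rho)=Q_\Gamma(X,X^c),\qquad\Lambda^*(\Pi_{X^c})\preceq\Pi_{X^c}+O.$$
Thus one step from a state $\rho$ increases the probability of $X^c$ by at most $\operatorname{tr}(O\rho)$, whether or not a measurement follows.

Put $\sigma=\Delta\Lambda\bar\rho$, which has marginal $\pi$. Stationarity reads $\bar\rho=q\sigma+(1-q)\Lambda\bar\rho$, so
$$\bar\rho=q\sum_{s\ge0}(1-q)^s\Lambda^s\sigma.\tag{9}$$

The measurement times divide the evolution into epochs with independent geometric lengths. Averaged over its length, an epoch acts as the channel $q\sum_s(1-q)^s\Delta\Lambda^{s+1}$, which fixes $\sigma$ by (9). Start from the state $\Pi_X\sigma\Pi_X/\pi(X)$, which is at most $\sigma/\pi(X)$ because $\sigma$ commutes with $\Pi_X$. The averaged state at the start of every epoch is then at most $\sigma/\pi(X)$. By (9), the expected sum of $\operatorname{tr}(O\rho)$ over the steps of one epoch is at most
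$$\frac{\operatorname{tr}(O\bar\rho)}{q\,\pi(X)}\le\frac\Phi q.$$

By Markov's inequality, the first $j$ epochs cover the first $t$ steps except with probability at most $qt/j$. So the probability of $X^c$ at time $t$ is at most $j\Phi/q+qt/j$. It is at least $1/4$ at $t=\tau_M$. Choosing $j=\lceil8q\tau_M\rceil$ gives the claim. ∎

## VI. Summary and Perspective

Of the four combinations of initialization and invariance, exactly one allows quantum dynamics to beat classical memory by more than a constant factor. Table I collects the bounds.

| Scenario | Classical lifts | Local quantum channels |
|---|---|---|
| $(\mathsf{si})$ | no gain over an unlifted chain | no gain over an unlifted chain |
| $(\mathsf{Si})$ | $\Omega(1/\Phi)$ | $\Omega(1/\Phi)$, by [5] |
| $(\mathsf{sIe})$, $P$ lazy and irreducible | $\Omega(1/\Phi(P))$ | $\Theta(D+\delta(P)^{-1/2})$ |
| $(\mathsf{sIE})$ | $\Omega(1/\Phi)$ | $\Theta(D+\delta_*^{-1/2})$ if coined; within a factor $O(\log(1/\pi_{\min}))$ of this in general |
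| $(\mathsf{SI})$ | $\Theta(D)$ | $\Theta(D)$ |

*Table I. Best achievable marginal mixing times. The classical column is from [1].*

The comparison is between dynamics that are designed with full knowledge of the graph and that converge exactly to $\pi$. Beyond the local data of $P$ and $\pi$, our lift needs estimates of $\delta$ and $D$, a shortest-path tree, and the weights of its subtrees. No multicommodity flow has to be computed. The lift also needs the decay $K_1$ to act on the coin without revealing the position, as the model of [4], [5] permits. Theorem 3 shows that, for coined walks under random position measurements, the advantage requires coherence to survive for a time of order $1/\Phi$.

We have not determined whether the logarithm in Theorem 2(c) is necessary. We also leave open the optimal mixing time for measurement rates $0<q<16\Phi$. Finally, our test sends amplitude backwards along the transitions of $P$, so graphs with one-way edges would require a different construction.

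## Appendix

### A. The wave sector

For each $(v,u)\in\mathcal E$, loops included, introduce a *forward* level located at $v$ and a *backward* level located at $u$. A vector of the sector is a pair $(a,b)\in\mathbb C^{\mathcal E}\oplus\mathbb C^{\mathcal E}$ of forward and backward amplitudes. Let $\Pi_b$ project onto the backward levels.

Define isometries $T,H:\mathbb C^{\mathcal V}\to\mathbb C^{\mathcal E}$ by
$$(T\alpha)(v,u)=\sqrt{\frac{Q(v,u)}{\pi_v}}\,\alpha(v),\qquad(H\alpha)(v,u)=\sqrt{\frac{Q(v,u)}{\pi_u}}\,\alpha(u).$$
Then $T\sqrt\pi=H\sqrt\pi=\sqrt Q$. The definition of $\delta$, applied to the real and imaginary parts of $\alpha/\sqrt\pi$, gives
$$\|(T-H)\alpha\|^2\ge2\delta\,\|\alpha^\perp\|^2,\tag{10}$$
where $\alpha^\perp$ is the component of $\alpha$ orthogonal to $\sqrt\pi$.

Put $\Omega=(\sqrt Q,0)$ and $\omega_v=(Te_v,0)$, where $e_v$ is the basis vector of $v$. Define
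$$U(a,b)=(b+T\alpha,\ a-H\alpha),\qquad\text{where }\alpha=H^\dagger a-T^\dagger b,$$
$$M(a,b)=U\big(a,\sqrt{1-1/m}\;b\big).$$
Up to signs, $U$ is Szegedy's walk for the symmetrized chain, with the transitions of $P$ and of its reversal kept on separate levels. The vector $\Omega$ occupies only the forward levels. This is what lets us reproduce nonreversible flows exactly.

**Lemma 3.**

*(a) $M$ is a local contraction with $M\Omega=M^\dagger\Omega=\Omega$. Each $M^\dagger\Pi_uM$ is diagonal in the basis of levels, and $\langle\Omega,M^\dagger\Pi_uM\Pi_v\Omega\rangle=Q(v,u)$.*

*(b) If $P$ is lazy and $m=2\lceil\delta^{-1/2}\rceil+1$, then $\|M^mx\|^2\le(1-1/4800)\|x\|^2$ for all $x\perp\Omega$.*

*Proof.* (a) The map $(a,b)\mapsto(a-H\alpha,b+T\alpha)$ is the reflection that negates the orthonormal vectors $(He_u,-Te_u)/\sqrt2$. The operator $U$ is this reflection followed by the exchange of $a$ and $b$, so it is unitary.

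Let $\mathcal I_u$ be the span of the forward levels of edges entering $u$ and the backward levels of edges leaving $u$. These levels are located at $u$ or at its neighbors. The reflection preserves each $\mathcal I_u$, and the exchange maps $\mathcal I_u$ onto the levels located at $u$. So $U$ is local, and $U^\dagger\Pi_uU$ is the projector onto $\mathcal I_u$. Finally $U\Omega=\Omega$ and $\Pi_b\Omega=0$. All the claims follow.

(b) We first show that the undamped walk spends a constant fraction of its time on backward levels. Let $k=\lceil\delta^{-1/2}\rceil$ and $(a_t,b_t)=U^tx$, with corresponding vectors $\alpha_t$. Put
$$s_t=a_t+b_t,\qquad z_t=b_t+b_{t+1},\qquad\nu^2=\frac1k\sum_{t=0}^{2k}\|b_t\|^2.$$
Then $\frac1k\sum_{t<2k}\|z_t\|^2\le4\nu^2$. The definition of $U$ gives
$$s_{t+1}=s_t+(T-H)\alpha_t,\qquad z_t=s_t-H\alpha_t.\tag{11}$$

On loops, $T$ and $H$ agree, so $s_t(v,v)$ does not depend on $t$. Write it as $\sqrt{P(v,v)}\,\bar\alpha(v)$. Then $z_t(v,v)=\sqrt{P(v,v)}\,(\bar\alpha(v)-\alpha_t(v))$. Laziness and (11) give
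$$\|\alpha_t-\bar\alpha\|\le\sqrt2\,\|z_t\|,\qquad\|s_t-H\bar\alpha\|\le(1+\sqrt2)\|z_t\|.\tag{12}$$

By averaging, there is a time $t\in\{0,\dots,k-1\}$ with
$$\|z_t\|^2+\|z_{t+k}\|^2+\|b_t\|^2\le5\nu^2.$$
Let $\mu=\frac1k\sum_{j=t}^{t+k-1}\alpha_j$. By (11) and (12),
$$k\,\|(T-H)\mu\|=\|s_{t+k}-s_t\|\le8\nu.$$
Since $k\sqrt\delta\ge1$, inequality (10) gives $\|\mu^\perp\|\le6\nu$.

Because $U^jx\perp\Omega$, we have $\langle\sqrt\pi,\alpha_j\rangle=-\langle\sqrt Q,b_j\rangle$, and hence $|\langle\sqrt\pi,\mu\rangle|\le\nu$. Also $\|\mu-\bar\alpha\|\le3\nu$ by (12). Thus $\|\bar\alpha\|\le10\nu$, and (12) gives $\|s_t\|\le16\nu$. It follows that
$$\|x\|=\|(a_t,b_t)\|\le\|s_t\|+\sqrt2\,\|b_t\|\le20\nu.$$
As $m=2k+1\le3k$, we have proved
$$\sum_{t<m}\|\Pi_bU^tx\|^2\ge\frac m{1200}\|x\|^2.\tag{13}$$

We pass to the damped walk by the standard argument that observability implies stabilization [21]. Let $S^2=\sum_{t<m}\|\Pi_bM^tx\|^2$. For every $y$ we have $\|(U-M)y\|\le\|\Pi_by\|/m$. Telescoping gives $\|U^tx-M^tx\|\le S/\sqrt m$ for $t\le m$. The left side of (13) is therefore at most $4S^2$, and
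$$\|x\|^2-\|M^mx\|^2=\frac{S^2}m\ge\frac{\|x\|^2}{4800}.\qquad∎$$

### B. The repair sector

Amplitude sent down a tree reaches different nodes at different times, but it must be collected coherently. To avoid a clock register, the root emits a pulse of duration of order $D$, and every node stores its share for a time of the same order.

Let $w_v$ be the $\pi$-weight of the subtree rooted at $v$. Recall that $\ell=D+1$ and $\eta=1/(2\ell)$, and put $\lambda=1-\eta$. Define
$$\begin{aligned}
L|o,\uparrow\rangle&=\lambda|o,\uparrow\rangle+\sqrt{1-\lambda^2}\,|o,\downarrow\rangle,\\
L|v,\uparrow\rangle&=0\qquad(v\ne o),\\
L|v,\downarrow\rangle&=\sum_{u\text{ child of }v}\sqrt{w_u/w_v}\,|u,\downarrow\rangle+\sqrt{\eta\pi_v/w_v}\,|v,\star\rangle,\\
L|v,\star\rangle&=\lambda|v,\star\rangle.
\end{aligned}$$
Let $\Pi_\star$ project onto the $\star$ levels, so that $K_1^\dagger K_1=\eta\Pi_\star$.

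**Lemma 4.**

*(a) $L$ is local, each $L^\dagger\Pi_uL$ commutes with every $\Pi_v$, and $L^\dagger L+\eta\Pi_\star\preceq I$.*

*(b) $\|L^{9\ell}\|\le1/2$.*

*(c) For $2\ell\le t<3\ell$ and all $v$, we have $\langle v,\star|L^t|o,\uparrow\rangle\ge\sqrt{\pi_v}/16$.*

*Proof.* (a) Locality is clear. The images of distinct levels occupy disjoint sets of levels, except for the pairs $|v,\downarrow\rangle,|v,\star\rangle$. This gives the commutation claim, and reduces the inequality to vectors $x|v,\downarrow\rangle+y|v,\star\rangle$. With $\theta=\pi_v/w_v$, the quadratic form of $L^\dagger L+\eta\Pi_\star$ on such a vector is
$$(1-\theta)|x|^2+\big|\sqrt{\eta\theta}\,x+(1-\eta)y\big|^2+\eta|y|^2.$$
By Cauchy–Schwarz, the middle term is at most $\theta|x|^2+(1-\eta)|y|^2$. The total is thus at most $|x|^2+|y|^2$.

(b) Let $\Pi'$ project onto the $\downarrow$ and $\star$ levels. The tree has depth at most $D$, so $L^\ell\Pi'$ has its range in the $\star$ levels. Hence $\|L^{5\ell}\Pi'\|\le\lambda^{4\ell}$. Also $\|(I-\Pi')L^{4\ell}\|\le\lambda^{4\ell}$. Since $L$ is a contraction,
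$$\|L^{9\ell}\|\le2\lambda^{4\ell}\le2e^{-2}<1/2.$$

(c) Let $v$ have depth $i\le D$. The amplitude emitted by the root at step $j+1$ enters $|v,\star\rangle$ at time $j+i+2$, with value $\lambda^j\sqrt{(1-\lambda^2)\eta\pi_v}$. It is then multiplied by $\lambda$ at each step. Summing over $0\le j\le t-i-2$ gives
$$\langle v,\star|L^t|o,\uparrow\rangle=(t-i-1)\,\lambda^{t-i-2}\sqrt{(1-\lambda^2)\eta\pi_v}.$$
For $2\ell\le t<3\ell$ we have $t-i-1\ge\ell$ and $\lambda^{t-i-2}\ge\lambda^{3\ell}\ge1/8$. Moreover $1-\lambda^2\ge\eta$. The amplitude is therefore at least $\ell\eta\sqrt{\pi_v}/8=\sqrt{\pi_v}/16$. ∎
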